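# Instability of Robust Graphs and the Limits of Power Consistency for the Generalized Independence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized independence test of Liu, Zhou and Chen is computed by default from robust $k$-nearest neighbor and $k$-farthest point graphs, which minimize a sum of ranks plus a penalty on degrees. Its consistency theorem assumes a bound $\rho_n$ on the change in the rank matrices when one of $n$ observations is replaced, and the order of $\rho_n$ was left open. For exact minimizers, any fixed positive penalty and sufficiently small $k/n$, we show that the worst-case order is $nk^2$, which is the trivial bound. This holds on the line for the farthest point graph. For $k$ above a constant, it holds in the plane for the nearest neighbor graph, where the rate without a penalty is $O(k^2)$.

The stability assumption cannot be dropped either. When $\log n\prec k\prec n$ and minimizers are selected uniformly at random, we construct alternatives of growing dimension whose population edge correlation stays bounded away from zero, while the power at nominal level $0.05$ stays below one half. Without the penalty, and for $1\prec k\prec n$, we find the sharp dimension-free threshold on this correlation for consistency. It is $k^{-1/2}$ for unweighted graphs and $k^{-1}+n^{-1/2}$ for graph-induced ranks, in place of the earlier $n^{1/2}/k$.

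## 1. Introduction

Graphs offer a convenient way to look for dependence between complex observations, because they require only a notion of distance. Given independent pairs $\{(X_i,Y_i)\}_{i=1}^n$ with distribution $P_{XY}$, one builds graphs on each sample and uses their agreement to test
$$H_0:P_{XY}=P_XP_Y\quad\text{versus}\quad H_1:P_{XY}\ne P_XP_Y .$$

Friedman & Rafsky (1983) counted the edges shared by two similarity graphs. Zhou & Chen (2023) weighted edges by graph-induced ranks, and Zhu & Chen (2023) suppressed hubs by penalizing squared degrees. The generalized independence test (GIT) of Liu et al. (2024) combines these devices and adds dissimilarity graphs. Its default version uses ranks on the penalized, or robust, graphs with $k=\lfloor n^{1/2}\rfloor$ neighbors.

Liu et al. (2024, Theorems 5–7) prove, without restricting the dimension, that GIT is consistent when the population covariance of the edge weights is large enough. For robust graphs their condition also involves a replacement-stability rate $\rho_n$, and they pose the problem of finding a useful order for it.

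Related work does not settle this problem. Concentration arguments for ordinary nearest neighbor statistics commonly use a degree bound that depends on the dimension (Azadkia & Chatterjee, 2021; Chatterjee et al., 2026; Chen, 2026). They also use the fact that a replaced point affects only the points that select it, which can fail under a penalty. The inequalities of Zou et al. (2026) concern the permutation distribution with the graphs held fixed. Zhu & Chen (2023) prove consistency of a two-sample test on robust graphs, either with bounded $k$ and fixed dimension or with fixed sample size and diverging dimension.

The conditions are easiest to compare in terms of the correlation $\tau\in[-1,1]$ between the weights that a pair of observations receives in an $X$-graph and in a $Y$-graph. As Table 1 shows, the earlier conditions cannot hold at the default $k$.

*Table 1. Order that $|\tau|$ must dominate to guarantee consistency in arbitrary dimension, for $\log n\prec k\prec n$. The last row assumes a fixed penalty and uniformly selected exact minimizers.*

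| Construction | Liu et al. (2024) | Sharp threshold |
|---|---|---|
| Unweighted graphs | $n^{1/2}/k$ | $k^{-1/2}$ |
| Graph-induced ranks | $n^{1/2}/k$ | $k^{-1}+n^{-1/2}$ |
| Ranks on robust graphs | $\max(\rho_n,k^2)/(n^{1/2}k^2)$, with $\rho_n$ unknown | $\tau\asymp1$ is not sufficient |

The condition in the last row fails because of our first result: the worst-case rate is $\rho_n\asymp nk^2$. Moving one point in the plane can change a fixed fraction of all edges of the robust nearest neighbor graph. The change travels around a long alternating cycle, a mechanism known to make exact matchings unstable (Varma & Yoshida, 2019). Here it must be produced by Euclidean ranks, with order $k^2$ edges switching at each stage.

Second, we show that the conclusion of the consistency theorem can fail when stability is not assumed. In our example the pairs are independent and identically distributed, and $O_P(1)$ of them decide whether the two graphs share a fixed fraction of their edges or overlap only at the null level.

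Finally, we prove matching upper and lower bounds for both unpenalized constructions. These lower bounds apply to every test based on the graphs.

Section 2 recalls the test, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. Generalized independence test

For $Z\in\{X,Y\}$, let $\mathbf S^Z$ and $\mathbf D^Z$ be symmetric similarity and dissimilarity matrices with zero diagonals. Write $\langle\mathbf A,\mathbf B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|\mathbf A\|_1=\sum_{i,j}|A_{ij}|$, and put
$$T_1=\langle\mathbf D^X,\mathbf D^Y\rangle,\quad T_2=\langle\mathbf D^X,\mathbf S^Y\rangle,\quad T_3=\langle\mathbf S^X,\mathbf D^Y\rangle,\quad T_4=\langle\mathbf S^X,\mathbf S^Y\rangle .$$
Let $\mu_s$, $\sigma_s^2$ and $\boldsymbol\Sigma$ be their means, variances and covariance matrix under a uniform permutation of the $Y$ sample. GIT rejects when
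$$T=(T_1-\mu_1,\ldots,T_4-\mu_4)\,\boldsymbol\Sigma^{-1}(T_1-\mu_1,\ldots,T_4-\mu_4)^\top$$
exceeds $\chi^2_{4,1-\alpha}$. We use the Moore–Penrose inverse if $\boldsymbol\Sigma$ is singular. Put $V_s=(T_s-\mu_s)/\sigma_s$, with $0/0=0$. The centered vector lies in the range of $\boldsymbol\Sigma$, so $T\ge V_s^2$.

Distances are Euclidean and are assumed to be distinct. Let $R_i(j)$ be the rank of $\|Z_i-Z_j\|$ among the $n-1$ distances from $Z_i$. Ranks are counted from the smallest distance for $\mathbf S^Z$ and from the largest for $\mathbf D^Z$. In each graph, node $i$ *chooses* a set $O_i$ of $k$ other nodes, and $d_j$ denotes the number of nodes that choose $j$. The following constructions are Examples 1, 4 and 5 of Liu et al. (2024).

***Example A*** *(Unweighted graph).* Take $O_i=\{j:R_i(j)\le k\}$. The $(i,j)$ entry is one if either node chooses the other, and zero otherwise.

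***Example B*** *(Graph-induced ranks).* With the same $O_i$, give its members the weights $k,k-1,\ldots,1$ in order of increasing $R_i$. Average the resulting matrix with its transpose.

***Example C*** *(Ranks on a robust graph).* For a fixed $\lambda>0$, let the sets $O_i$ minimize
$$\mathcal L=\sum_{i}\sum_{j\in O_i}R_i(j)+\lambda\sum_jd_j^2, \tag{1}$$
and then weight and symmetrize as in Example B. Using the total degree $k+d_j$, as Zhu & Chen (2023) do, changes $\mathcal L$ only by a constant. The default is $\lambda=0.3$. The minimizer need not be unique.

## 3. Theoretical properties

We write $a_n\prec b_n$ for $a_n/b_n\to0$, and $a_n\asymp b_n$ when the ratio is bounded between positive constants. Expectations refer to the sampling distribution. As in Liu et al. (2024), the dimension may grow, so $P_{XY}$ may depend on $n$.

### 3.1. Moment properties

For a symmetric matrix $\mathbf A$ with zero diagonal, let $A_1$ be the sum of its entries and $\mathbf A_\bullet$ its vector of centered row sums. Define
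$$[\mathbf A,\mathbf A']=\langle\mathbf A,\mathbf A'\rangle-\frac{A_1A_1'}{n(n-1)}-\frac{2\langle\mathbf A_\bullet,\mathbf A'_\bullet\rangle}{n-2}.$$
The quantity $[\mathbf A,\mathbf A]$ is the residual sum of squares from fitting $x_i+x_j$ to the off-diagonal entries, so it lies between $0$ and $\langle\mathbf A,\mathbf A\rangle$. For $T_s=\langle\mathbf A,\mathbf B\rangle$, $T_{s'}=\langle\mathbf A',\mathbf B'\rangle$ and $n\ge4$, Theorem 1 of Liu et al. (2024) rearranges to
$$\mu_s=\frac{A_1B_1}{n(n-1)},\qquad \Sigma_{ss'}=\frac{2[\mathbf A,\mathbf A'][\mathbf B,\mathbf B']}{n(n-3)}+\frac{4\langle\mathbf A_\bullet,\mathbf A'_\bullet\rangle\langle\mathbf B_\bullet,\mathbf B'_\bullet\rangle}{(n-1)(n-2)^2}. \tag{2}$$

Their consistency theorems use $\theta_s=\operatorname{Cov}(A_{12},B_{12})$. We call $\tau_s=\operatorname{Corr}(A_{12},B_{12})$ the *edge correlation*. When $k\prec n$, exchangeability gives $\operatorname{Var}(A_{12})\asymp k/n$ in Example A and $\operatorname{Var}(A_{12})\asymp k^3/n$ in Examples B and C.

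In Examples B and C, each node distributes total weight $w=k(k+1)/2$. Hence
$$\mu_s=\frac{nw^2}{n-1},\qquad \mathbb E(T_s)-\mu_s=n(n-1)\theta_s,\qquad |\theta_s|\le\frac{k^3}{n-1}. \tag{3}$$

### 3.2. Stability properties

Theorem 7 of Liu et al. (2024) gives consistency in Example C under the following condition.

**Condition 1.** Replacing any observation by an arbitrary value changes each of the four matrices by $O(\rho_n)$ in $\|\cdot\|_1$, and $n^{3/2}|\theta_s|/\{k\max(\rho_n,k^2)\}\to\infty$ for some $s$.

The change is always at most $2nw=nk(k+1)$. This order is attained.

**Theorem 1.** *Fix $\lambda>0$. There are constants $c,K>0$, depending only on $\lambda$, such that the following hold whenever $n\ge Kk$.*

*(a) If $k\ge K$, there are two samples in $\mathbb R^2$ that differ in one point and have the following property. For every choice of minimizers of (1), their robust nearest neighbor graphs differ in at least $cnk$ edges, and*
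$$\|\mathbf S-\mathbf S'\|_1\ge cnk^2 .$$

*(b) For every $k\ge1$, the same holds in $\mathbb R$ for the robust farthest point graphs and $\|\mathbf D-\mathbf D'\|_1$.*

*Both conclusions persist under sufficiently small perturbations of the points, including perturbations in a space of higher dimension.*

The proof is in Supplement S2.

**Remark 1.** In the ordinary planar nearest neighbor graph, each point is chosen at most $6k$ times. A replacement therefore changes the point's own row and $O(k)$ other rows, the latter by $O(k)$ each. The rate is $O(k^2)$, so any fixed penalty increases it by a factor of order at least $n$.

*Corollary 1.* Suppose that $n\ge Kk$ and that $P_X$ or $P_Y$ has a Lebesgue density that is positive on some ball. Then Condition 1 cannot hold, even if its first part is required only for almost every sample.

To see this, rescale the configuration of Theorem 1(b) to fit in the ball. Its small perturbations have positive probability, so $\rho_n$ is at least of order $nk^2$. By (3), the ratio in Condition 1 is then $O(n^{-1/2})$.

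### 3.3. Power consistency

Corollary 1 leaves open the possibility that unstable samples are rare, so that a large $\theta_s$ alone ensures consistency. The next theorem excludes this even when $\theta_s$ has the largest order allowed by (3).

**Theorem 2** (Example C). *Fix $\lambda>0$ and let $\log n\prec k\prec n$. Suppose that the four graphs are drawn independently and uniformly from their sets of minimizers. For every $\varepsilon>0$, there are $c>0$ and distributions $P_{XY}^{(n)}$, with dimension depending on $n$, such that $\tau_4\ge c$ for all large $n$, $\boldsymbol\Sigma$ is invertible with probability tending to one, and*
$$\limsup_{n\to\infty}\mathbb P(T>x)\le\frac{4+\varepsilon}{x}+\varepsilon\qquad(x>0).$$

With $\varepsilon=0.02$ and $x=\chi^2_{4,0.95}\approx9.49$, the bound is below $0.45$. The default values of $k$ and $\lambda$ are covered. The proof is in Supplement S3.

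**Theorem 3** (Examples A and B). *Let $1\prec k\prec n$. Put $\tau_n^*=k^{-1/2}$ in Example A and $\tau_n^*=k^{-1}+n^{-1/2}$ in Example B.*

*(a) In arbitrary dimensions, if $|\tau_s|/\tau_n^*\to\infty$ for some $s$, then $|V_s|\to\infty$ and $T\to\infty$ in probability.*

*(b) For every $\varepsilon>0$, there are $c>0$ and distributions $P_{XY}^{(n)}$, with dimension depending on $n$, such that for all large $n$ we have $\tau_4\ge c\tau_n^*$, and the joint law of the four matrices is within total variation distance $\varepsilon$ of its law under $P_X^{(n)}P_Y^{(n)}$.*

In part (b), every level-$\alpha$ test based on these matrices has power at most $\alpha+\varepsilon$. The proof is in Supplement S4.

**Remark 2.** At $k=\lfloor n^{1/2}\rfloor$, the threshold is $n^{-1/4}$ for unweighted graphs and $n^{-1/2}$ for graph-induced ranks. Rank weights give the lower threshold because they decrease gradually to zero, so an edge that crosses rank $k$ has little effect.

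## 4. Conclusion and Discussion

The replacement-stability rate of robust graphs has no worst-case bound of smaller order than the trivial one, and an edge correlation of constant order does not ensure consistency. For the unpenalized constructions, the known conditions can be weakened to the thresholds of Theorem 3 and no further.

Our results on robust graphs concern exact minimizers of (1), which is how these graphs are defined. Zhu & Chen (2023) compute them by a greedy algorithm that may stop before reaching a minimizer, and we make no claim about its output. The distributions in Theorems 2 and 3(b) vary with $n$, and we have not tried to minimize their dimension. They limit what a dimension-free theorem can assert, but they do not show inconsistency against a fixed alternative.

## Supplement

### S1. Preliminary results

Every minimizer of (1) satisfies two local conditions. If $j\in O_i$ and $l\notin O_i\cup\{i\}$, then replacing $j$ by $l$ cannot lower $\mathcal L$, so
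$$R_i(j)-R_i(l)\le2\lambda(d_l-d_j+1). \tag{S1}$$
If $j\in O_i\setminus(O_{i'}\cup\{i'\})$ and $l\in O_{i'}\setminus(O_i\cup\{i\})$, then exchanging $j$ and $l$ preserves the degrees, so
$$R_i(j)-R_i(l)\le R_{i'}(j)-R_{i'}(l). \tag{S2}$$

Put $L=7+12\lambda+3/\lambda$. The next lemma holds for arbitrary rankings. Its square-root scale also appears in Theorem 3 of Zhu & Chen (2023).

**Lemma S1.** *Partition the nodes into a set $F$ with $|F|\le k$ and blocks of size at least $L^2k$. Suppose that each node in a block ranks the rest of its block before all other blocks. Then in every minimizer, a node in a block of size $M$ chooses only nodes in that block or in $F$. Its in-degree and the ranks of its choices are at most $L(kM)^{1/2}$.*

*Proof.* Let $\ell=\lceil(kM)^{1/2}\rceil$, so that $k\le\ell$ and $(3+6\lambda)\ell<M$. For a node $i$ in the block, all nodes of rank less than $M$ are in the block or in $F$. Hence its first $3\ell$ ranks include at least $\ell$ block members outside $O_i$.

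Call the block heavy if one of its nodes chooses a rank above $(3+6\lambda)\ell$. By (S1), the $\ell$ members just found for that node then have in-degree above $3\ell$. A heavy block thus receives more than $3kM$ edges. But edges into heavy blocks start only in heavy blocks or in $F$. If heavy blocks exist, these edges number at most $2k$ times their total size, a contradiction. This proves the claims about choices.

The block therefore receives at most $k(M+k)\le2\ell^2$ edges. For each $i$ in the block, one of the $\ell$ unchosen members has in-degree at most $2\ell$. By (S1), every $j\in O_i$ satisfies $d_j\le2\ell+1+3\ell/(2\lambda)\le L(kM)^{1/2}$. A block member chosen by no other member has in-degree at most $|F|$. ∎

Taking a single block shows that, when $n\ge L^2k$,
$$\text{all chosen ranks and all in-degrees are at most }L(nk)^{1/2}. \tag{S3}$$

To prescribe rankings in a random sample, we use the near orthogonality of high-dimensional vectors, as in Hall et al. (2005). Let $(\mathbf m_i,U_i)$ be independent and identically distributed. The center $\mathbf m_i$ takes finitely many values, and $U_i>0$ has a density given $\mathbf m_i$. Put $Z_i=(\mathbf m_i,U_i^{1/2}\xi_i)$, with independent $\xi_i$ uniform on the unit sphere of $\mathbb R^p$.

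The distances are almost surely distinct. For fixed $n$ and $p\to\infty$, we have $\langle\xi_i,\xi_j\rangle\to0$ in probability. So, with probability tending to one, every node $i$ orders the other nodes $j$ by the *key*
$$\|\mathbf m_i-\mathbf m_j\|^2+U_j. \tag{S4}$$

In Supplement S3 we append the coordinate $\zeta_i(p+p^{-1/2}\omega_i)$. Here the signs $\zeta_i$ are fair, the marks $\omega_i$ are uniform on $(0,1)$, and all are independent. The signs divide the sample into two *halves*. The new coordinate adds $o(1)$ to a squared distance within a half, and $4p^2+4p^{1/2}(\omega_i+\omega_j)+o(1)$ to one across halves. In the limit, a node orders its own half by (S4), and then the other half by $\omega_j$.

In either case we choose $p=p_n$ so that the limiting rankings occur with probability at least $1-n^{-10}$. This changes probabilities and second moments of matrix entries by $O(n^{-8})$, so we may argue with the limiting rankings.

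### S2. Proof of Theorem 1

Constants in this section depend only on $\lambda$, and $K$ is taken sufficiently large.

Suppose that $\nu$ edges of the second graph join pairs that are not adjacent in the first. If $\nu_i$ of them start at node $i$, their weights sum to at least $\nu_i^2/2$. The matrices then differ by at least $\sum_i\nu_i^2/2\ge\nu^2/(2n)$. It therefore suffices to show that $\nu\ge cnk$.

All distance comparisons used below are strict. They survive small perturbations, and any remaining ties can be removed in that way.

**Proof of part (a).**

*Step 1: parameters.* Let $h=\lfloor k\min(1,\lambda)/20\rfloor$ and $h_0=\lfloor(1-2^{-1/2})h\rfloor$. Some nodes will carry a label $j\in\{1,\ldots,2h\}$. We give such a node *slots* with costs $j,\ j+2\lambda,\ j+4\lambda,\ldots$, and let $e_j$ be the number of these costs that are at most $h$. Then
$$Q:=\sum_je_j=\frac{h^2}{4\lambda}+O(k),\qquad\sum_{j\le h_0}e_j=\frac Q2+O(k).$$
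Let $m$ be the smaller root of $m(k+1-m)=Q/2$. Then $m\asymp k$ and $\max(1,\lambda)m\le h/50$. Put $j_*=h_0+\lceil m/4\rceil\le h/2$ and $J=\lfloor n/\{12(k+1)\}\rfloor$.

On the integers in $[0,k/2]$, the function $x(k+1-x)$ increases in steps of at most $k$. We can therefore choose integers $m_1,\ldots,m_{2J}$ in this range, one after another, so that $s_r=k+1-m_r$ and $y_r=m_rs_r$ satisfy
$$k\le\sum_{q\le r}y_q-\frac{rQ}2\le2k\qquad(1\le r\le2J). \tag{S5}$$
It follows that $y_r=Q/2+O(k)$, $m_r=m+O(1)$ and $2\lambda m_r\le h/4$.

*Step 2: the samples.* Take a regular $2J$-gon with side length $2$. Side $r$ joins vertices $r$ and $r+1$, modulo $2J$. At vertex $r$, place a cluster $W_r$ of $s_r$ points. All clusters have negligible diameter.

Let $\eta=10^{-3}/h$. On the perpendicular bisector of each side, place the following points at the stated signed distances from the midpoint.

- A *core*, with the node of label $j$ at $j\eta$. Odd sides carry the labels $1,\ldots,h_0$, and even sides carry $h_0+1,\ldots,2h$.
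- Two *wings*, which are clusters at $\pm0.01$.
- A *buffer*, which is a cluster of $k+1$ points at $0.1$.

The core of side $2J$ contains one more node $t$, with label $j_*$. In the first sample, its squared distances from vertices $1$ and $2J$ are $1+a^2$ and $1+b^2$, where $a=(j_*-1/2)\eta$ and $b=(2h+1)\eta$. Such a point exists: take it at distance $\{(a^2+b^2)/2\}^{1/2}$ from the midpoint, with component $(b^2-a^2)/4$ toward vertex $1$. In the second sample, reflect $t$ in the bisector.

Choose the wing sizes, each at least $k/3$, so that each core and its two wings form a *group* of exactly $k+1$ nodes. So far we have placed between $n/6$ and $n/2$ points. Put the rest in a distant cluster. By Lemma S1, no minimizer has an edge between this cluster and the other points, so we may minimize over the other points separately.

Each core is within $0.003$ of its midpoint. In the first sample the rankings have the following properties.

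- A group node ranks its group first and the buffer of the same side next. It ranks the core before all members of at least one wing.
- A buffer node ranks its buffer first and the group of the same side next.
- A node of $W_r$ ranks $W_r$ first. Next come the labels $1,\ldots,2h$ of the two adjacent cores, in order, with $t$ omitted. For $W_1$ only, $t$ is inserted immediately before label $j_*$.

*Step 3: prices.* We use the standard dual certificate for flows with convex costs (Ahuja et al., 1993), and verify it directly.

Let $N=\sum_ry_r$. Sort all slots by cost, and let $c_*$ be the cost of slot $N+1$. There are $JQ+e_{j_*}\le N$ slots of cost at most $h$. Each further interval of length $2\lambda$ contains at least $h$ slots. By (S5),
$$h<c_*\le h+O(1)<3h/2 .$$

Give a core node $z$ with label $j$ the price $\pi_z=(c_*-j)_+$. Give wings and buffers price zero, and give nodes of $W_r$ the price $-2\lambda m_r$. With $g_z=d_z-k$, so that $\sum_zg_z=0$, we have
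$$\mathcal L=\sum_i\sum_{z\in O_i}\{R_i(z)+\pi_z\}+\sum_z\{\lambda g_z(g_z-1)-\pi_zg_z\}+\text{constant}. \tag{S6}$$
The term for $z$ in the second sum is minimal over the integers exactly when
$$2\lambda(g_z-1)\le\pi_z\le2\lambda g_z. \tag{S7}$$

Consider the adjusted ranks $R_i(z)+\pi_z$ in the first sum. For a group node $i$, they are at most $2k/3+3h/2<k$ on its core and at most $k$ on its wings. They exceed $k$ elsewhere, because negative prices are at least $-h/4$ and occur only beyond rank $2k+1$. The term for $i$ is thus minimal exactly when $i$ chooses the rest of its group. In the same way, a buffer node must choose the rest of its buffer.

For $i\in W_r$, the adjusted ranks are below $s_r-1+c_*$ inside $W_r$, and at least this value elsewhere. Call a node *tight* for $W_r$ when equality holds. The tight nodes are the adjacent core nodes with labels at most $c_*$, with two exceptions on side $2J$:

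- $t$ is tight only for $W_1$;
- the other nodes with labels in $[j_*,c_*]$ are tight only for $W_{2J}$.

The term for $i$ is minimal exactly when $i$ chooses the rest of $W_r$ and $m_r$ tight nodes. Exactly $\lceil m/4\rceil$ nodes of side $2J$ are tight for $W_1$.

*Step 4: one graph minimizes every term.* For a core node $z$, call $g_z$ its load. Call a system of loads *admissible* if the loads sum to $N$ and each node of label $j$ has load at least $e_j$. The total excess over these lower bounds is at most $2k$. If $\ell_r$ is the total load of side $r$, then (S5) gives
$$\sum_{q<r}(\ell_q-y_q)=O(k),\quad\text{uniformly in }r\text{ and }J. \tag{S8}$$

Let the load of each core node be its number of slots among the first $N$. These loads are admissible and satisfy (S7). They are at most $3h/(4\lambda)+1\le\min_rs_r$, and they vanish for labels above $c_*$.

We now divide the units of load between adjacent clusters. On side $2J$, give $W_1$ all units of the nodes that are tight for it, and give the rest to $W_{2J}$. The number $x_1$ given to $W_1$ satisfies
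$$\lceil m/4\rceil e_{j_*}\le x_1\le\lceil m/4\rceil s_1=Q/8+O(k),$$
and the left side is of order $k^2$. Define
$$x_{r+1}=x_r+\ell_r-y_r. \tag{S9}$$
Then $x_{2J+1}=x_1$, and (S8) gives $0\le x_r\le y_r$ for large $k$. On each side $r<2J$, give any $y_r-x_r$ units to $W_r$ and the remaining $x_{r+1}$ to $W_{r+1}$. The division on side $2J$ already has this form.

Each $W_r$ now holds $m_rs_r$ units, all from tight nodes, with at most $s_r$ from any one node. List them node by node and deal them cyclically to the $s_r$ members of $W_r$. Each member receives $m_r$ distinct tight nodes.

Add all edges within groups, buffers and the clusters $W_r$. Then $g_z=0$ on wings and buffers, and $g_z=-m_r$ on $W_r$, so (S7) holds at every node. This graph minimizes every term of (S6). Consequently, *every* minimizer of $\mathcal L$ does so.

*Step 5: comparison.* Take any minimizer for the first sample. By Step 3 its loads are nonnegative and sum to $N$. By (S7), a node of label $j\le h$ has $j+2\lambda g_z\ge c_*>h$, so the loads are admissible.

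Let $x_r$ now count its edges from $W_r$ to side $r-1$. These counts satisfy (S9), and $x_1\le\lceil m/4\rceil s_1$. By (S8),
$$x_r\le Q/8+O(k)\quad\text{for every }r.$$

For the second sample, the same argument applies with the polygon traversed in the opposite direction. The bound (S8) also holds in that direction, since the full sum is zero. Thus at most $Q/8+O(k)$ edges go from $W_r$ to side $r$, and at least $3Q/8-O(k)$ go to side $r-1$.

No group node chooses a node of $W_r$. Hence $\nu\ge2J\{Q/4-O(k)\}\ge cnk$. ∎

**Proof of part (b).** Place clusters $W_1$ and $W_2$ of $\lfloor n/3\rfloor$ points each at $0$ and $2$. Reserve one point $t$, and put the remaining set $H$ in $(100,101)$. Let $\Delta=L(nk)^{1/2}$ and $h=\lfloor(nk)^{1/2}/(20L)\rfloor$. Let $a$ consist of the $h$ rightmost points of $H$, put $b=H\setminus a$, and let $x_0$ lie strictly between $b$ and $a$.

Put $t$ at $-x_0$ in the first sample and at $4-x_0$ in the second. The rankings, from the farthest point inward, begin as follows.

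| | From $W_1$ | From $W_2$ |
|---|---|---|
| First sample | $a,t,b$ | $t,a,b$ |
| Second sample | $a,b,t$ | $a,t,b$ |

Nodes of $H$ rank $t$ and $W_1$ first, and $t$ ranks $H$ first. By (S3), no edge enters $W_2$, and all edges from $W=W_1\cup W_2$ end in $H\cup\{t\}$.

In either sample, $W$ sends at least $nk/2$ edges, so they reach at least $nk/(2\Delta)\ge10h$ nodes. Some node of $W$ therefore chooses a rank of at least $10h-1$. By (S1), all but at most $k$ nodes of $a$ have in-degree at least $3h/\lambda$. Thus $a$ receives at least $3h(h-k)/\lambda-k\ge h^2/\lambda$ edges from $W$.

On the other hand, $a\cup\{t\}$ receives at most $(h+1)\Delta\le nk/10$ edges. In the first sample, some $i\in W_1$ must therefore choose some $j\in b$. For $i'\in W_2$ and $l\in a$,
$$R_i(j)-R_i(l)=R_{i'}(j)-R_{i'}(l)+1 .$$
By (S2), an edge from $i'$ to $l$ requires $l\in O_i$ or $j\in O_{i'}$. So at most $2k\Delta$ edges go from $W_2$ to $a$.

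In the second sample, the same argument bounds the number of edges from $W_1$ to $a$ by $2k\Delta$. At least $h^2/\lambda-2k\Delta$ edges then go from $W_2$ to $a$. Hence $\nu\ge h^2/\lambda-4k\Delta\ge cnk$ when $n/k$ is large. ∎

### S3. Proof of Theorem 2

*Step 1: the distribution.* Fix a large constant $K$ depending on $\lambda$, a small $\gamma>0$ and a large $\beta$. Each pair $(X_i,Y_i)$ receives a type from Table S1. The index $g$ runs over $1,\ldots,J$, modulo $J$, and $\mathbf f,\mathbf e_1,\ldots,\mathbf e_J$ are orthonormal.

The types $a_g,b_g,u_g,v_g$ form *cluster* $g$. We take the largest $J$ for which the clusters have total probability at most $\gamma$, so $J\asymp n/k$. Nodes of types $t_1$ and $t_2$ are called *switches*.

Given the type, $X_i$ and $Y_i$ are generated independently as in Supplement S1, each with its own sign and mark. The variable $U$ is uniform on the stated interval.

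*Table S1. The types.*

| Type | Probability | Center of $X$ | $U$ for $X$ | Center of $Y$ | $U$ for $Y$ |
|---|---|---|---|---|---|
| $a_g$ | $2K^3k/n$ | $10\mathbf e_g$ | $(101,102)$ | $10\mathbf e_g$ | $(1,2)$ |
| $b_g$ | $2K^8k/n$ | $10\mathbf e_g$ | $(103,104)$ | $-10\mathbf e_{g+1}$ | $(1,2)$ |
| $u_g$ | $2K^2k/n$ | $10\mathbf e_g+\mathbf f$ | $(110,111)$ | $10\mathbf e_g$ | $(0,1)$ |
| $v_g$ | $2K^8k/n$ | $10\mathbf e_g$ | $(110,111)$ | $-10\mathbf e_g$ | $(0,1)$ |
| $t_1$ | $2/n$ | $\mathbf f$ | $(3,4)$ | $10\mathbf f$ | $(1,2)$ |
| $t_2$ | $2\beta/n$ | $\mathbf f$ | $(1,2)$ | $10\mathbf f$ | $(1,2)$ |
| $o$ | the remainder | $-100\mathbf f$ | $(0,1)$ | $10\mathbf f$ | $(0,1)$ |

For $Z\in\{X,Y\}$, let $\mathcal E_Z$ be the event that:

- both halves of sample $Z$ have at least $n/4$ nodes;
- in each half, the count of every type other than $t_1,t_2$ is within a factor two of its mean;
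- there are at most $k^{1/2}$ switches, and the number $n_0$ of nodes of type $o$ is at least $(1-2\gamma)n$.

Since $k/\log n\to\infty$, Chernoff's bound and a union bound show that $\mathcal E=\mathcal E_X\cap\mathcal E_Y$ has probability tending to one. Steps 2 and 3 take place on $\mathcal E$.

*Step 2: the similarity graphs.* By (S3), similarity edges stay within halves.

For $Y$, apply Lemma S1 with one block for each center and half. For large $K$, we have $2LK^{3/2}k<K^2k/2$ and $2LK^4k<K^8k/2$. The rank bounds of the lemma then give the following.

- Types $u_g$ and $a_g$ choose only $u_g$.
- Types $v_g$ and $b_{g-1}$ choose only $v_g$.
- Type $o$ and the switches choose only $o$.

For $X$, let $F$ be the set of switches. In each half, take the clusters and type $o$ as blocks. In a cluster block, chosen ranks and in-degrees are at most $\Delta=3LK^4k$. Write $a,b,u,v$ for its four parts. By (S4), the rankings begin
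$$\begin{aligned}&a,\ t_2,\ b,\ t_1&&\text{from }a\cup b\cup v,\\&t_2,\ a,\ t_1,\ b&&\text{from }u,\end{aligned}\tag{S10}$$
where the switches are those of the same half.

Since $\Delta<|b|$, nodes of the block choose only $a$, $b$ and switches. By (S3), type $o$ chooses only $o$, and no switch chooses $o$. An edge common to the two similarity graphs must therefore either join two nodes of type $o$ or come from an $X$-edge from $u$ to $a$.

*Step 3: the switches control all clusters.* Let $N_1$ and $N_2$ count the two kinds of switch in one half of $X$. We claim that, in every cluster block of this half,
$$N_2>N_1\ \Rightarrow\ \text{no edge goes from }u\text{ to }a;\qquad N_1>N_2\ \Rightarrow\ \text{no edge goes from }u\text{ to }b. \tag{S11}$$

For $l\in a$ and $j\in b$, let $\delta$ be the difference of their positions when $a\cup b$ is ordered by $U$. By (S10), $R_i(j)-R_i(l)$ equals $\delta+N_1$ for $i\in u$ and $\delta+N_2$ for $i\in v$. It is at most $\delta+N_2$ for $i\in(a\cup b)\setminus\{j,l\}$.

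Suppose that $N_2>N_1$ and that $i\in u$ chooses $l\in a$. At least $|v|-\Delta$ nodes of $v$ do not choose $l$. By (S2), none of them chooses a node of $b\setminus O_i$. Each therefore sends at least $k/2$ edges into $a\cup(b\cap O_i)$, and
$$(|v|-\Delta)k/2\le(|a|+k)\Delta .$$
The left side is of order $K^8k^2$ and the right side is $O(K^7k^2)$. This is impossible for large $K$.

Suppose instead that $N_1>N_2$ and that $i\in u$ chooses $j\in b$. Some $l$ among the first $k$ nodes of $a$ is not in $O_i$. By (S2), every node that chooses $l$ also chooses $j$, except possibly the members of $u\cup F\cup\{j\}$. Now (S1) gives
$$|a|-k\le R_i(j)-R_i(l)\le2\lambda(|u|+|F|+2).$$
The left side is of order $K^3k$ and the right side is $O(K^2k)$. This is again impossible, which proves (S11).

Let $\mathcal A_0$ be the event that $N_2>N_1$ in both halves, and $\mathcal A_1$ the event that $N_1>N_2$ in both. The four counts converge to independent Poisson variables, with mean $1$ for $t_1$ and $\beta$ for $t_2$. Fix $\beta$ so that $\lim\mathbb P(\mathcal A_0)>1-\varepsilon$. We still have $\lim\mathbb P(\mathcal A_1)>0$.

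*Step 4: the edge correlation.* Let $n_g$ be the total number of nodes of type $u_g$. On $\mathcal A_1\cap\mathcal E_X$, each such node gives weight at least $w-k^{3/2}\ge w/2$ to type $a_g$. Hence
$$\sum_{i\in u_g,\,l\in a_g}S^X_{il}\ge n_gw/4 .$$

On $\mathcal E_Y$, each node of type $a_g$ gives all its $Y$-weight to type $u_g$. Given the types, the $Y$ sample is independent of the $X$ sample and exchangeable within types. So, for $i\in u_g$ and $l\in a_g$,
$$\mathbb E\{S^Y_{il}\,\mathbb I(\mathcal E_Y)\mid\text{types}\}\ge\mathbb P(\mathcal E_Y\mid\text{types})\,\frac{w}{2n_g}.$$
Summing over ordered pairs and clusters gives
$$\mathbb E(T_4)\ge\mathbb P(\mathcal A_1\cap\mathcal E)\,Jw^2/4\asymp nk^3 .$$
Since $\mu_4\asymp k^4\prec nk^3$, (3) gives $\tau_4\ge c$.

*Step 5: the other components and the covariance matrix.* Suppose that both halves of $X$ have at least $n/4$ nodes. By (S3), every minimizing dissimilarity graph uses only edges across halves. The set of these minimizers thus depends only on the signs and marks of $X$. On this event, $\mathbf D^X$ is exchangeable and independent of the $Y$ matrices. The same holds with $X$ and $Y$ interchanged, so
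$$\mathbb E\{V_s^2\,\mathbb I(\mathcal E)\}\le1\qquad(s=1,2,3). \tag{S12}$$

By (S3), each of the four matrices has $\|\mathbf A_\bullet\|^2\le kL(nk)^{1/2}nw\prec n^2k^3$. Also $\langle\mathbf A,\mathbf A\rangle\asymp nk^3$. Therefore $[\mathbf A,\mathbf A']=\langle\mathbf A,\mathbf A'\rangle+o(nk^3)$, and by (2) each $\sigma_s^2$ is at least of order $k^6$. On $\mathcal E$, the supports of $\mathbf S^Z$ and $\mathbf D^Z$ are disjoint, so $[\mathbf S^Z,\mathbf D^Z]=o(nk^3)$.

Condition on signs for which both halves have at least $n/4$ nodes. Then $\mathbf S^Z$ does not depend on the marks, and $\mathbf S^Z_\bullet$ sums to zero on each half. The matrix $\mathbf D^Z$ is independent of $\mathbf S^Z$ and exchangeable within halves. The variance formula for a linear permutation statistic gives
$$\langle\mathbf S^Z_\bullet,\mathbf D^Z_\bullet\rangle=O_P(n^{-1/2})\,\|\mathbf S^Z_\bullet\|\,\|\mathbf D^Z_\bullet\| .$$
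By (2), the permutation correlation matrix tends in probability to the identity. Thus $\boldsymbol\Sigma$ is invertible with probability tending to one, and
$$T=\{1+o_P(1)\}\sum_{s=1}^4V_s^2. \tag{S13}$$

*Step 6: the fourth component.* On $\mathcal A_0\cap\mathcal E$, only pairs of type $o$ contribute to $T_4$, by Steps 2 and 3. Relabel the $Y$ observations of type $o$, together with their graphs, by a uniform permutation. This preserves the joint law, the event $\mathcal A_0\cap\mathcal E$ and $\sigma_4$. We may therefore apply (2) to the two $n_0\times n_0$ submatrices.

Both submatrices have total weight $n_0w$. The conditional mean of $T_4$ is thus $n_0w^2/(n_0-1)=\mu_4+O(k^4/n)=\mu_4+o(\sigma_4)$.

Their centered row sums have norms at most $\|\mathbf S^X_\bullet\|$ and $\|\mathbf S^Y_\bullet\|+k^2$. The extra term accounts for at most $k^{1/2}$ switches, each contributing a vector of norm at most $k^{3/2}$. It is negligible in (2), since $\|\mathbf S^X_\bullet\|^2k^4/n^3=o(k^6)$. The conditional variance is therefore at most $\{(1-2\gamma)^{-3}+o(1)\}\sigma_4^2$, and
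$$\mathbb E\{V_4^2\,\mathbb I(\mathcal A_0\cap\mathcal E)\}\le(1-2\gamma)^{-3}+o(1).$$

Choose $\gamma$ so that $(1-2\gamma)^{-3}\le1+\varepsilon$. The theorem follows from this bound, (S12), (S13) and Markov's inequality. ∎

### S4. Proof of Theorem 3

In Example B, divide all weights by $k$. This leaves $\tau_s$, $V_s$ and $T$ unchanged, and rank $r$ now has weight $\phi(r)=(k+1-r)_+/k$. In both examples the entries lie in $[0,1]$ and sum to at most $2nk$, so $\|\mathbf A_\bullet\|^2\le2n^2k$. By Section 3.1,
$$\sigma_s^2=O(nk^2),\qquad n(n-1)|\theta_s|\asymp nk|\tau_s|. \tag{S14}$$

**Proof of part (a).** In both examples the hypothesis implies $n^{1/2}|\tau_s|\to\infty$. By (S14), it suffices to prove
$$T_s-\mu_s=n(n-1)\theta_s+o_P(nk|\tau_s|). \tag{S15}$$

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $f$ is a square-integrable function of independent observations and $f^{(t)}$ does not depend on observation $t$, then $\operatorname{Var}(f)\le\sum_t\mathbb E(f-f^{(t)})^2$. We obtain $f^{(t)}$ by deleting pair $t$ and rebuilding the graphs. Averaging over the deleted point to avoid any dependence on the dimension goes back to Rogers & Wagner (1978).

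*Example A.* Deleting $t$ changes at most $2(k+2d_t)$ entries of a matrix, and $\sum_td_t^2\le n^2k$. So $T_s$, $A_1$ and $B_1$ all have variance $O(n^2k)$. Since $A_1,B_1\le2nk$, we obtain $T_s-\mu_s=n(n-1)\theta_s+O_P(nk^{1/2})$. This proves (S15).

*Example B.* Write $T_s=\langle\mathbf A,\mathbf B\rangle$, and let $R$ be the ranks that define $\mathbf A$. For $i,j\ne t$, deleting $t$ raises the weight from $i$ to $j$ by $k^{-1}\mathbb I\{R_i(t)<R_i(j)\le k+1\}$. Let $\boldsymbol\Delta_t$ be the symmetrized matrix of these increments, and let $\boldsymbol\Delta_t'$ be its analogue for $\mathbf B$. Then
$$|T_s-T_s^{(t)}|\le2\sum_jA_{tj}B_{tj}+\langle\boldsymbol\Delta_t,\mathbf B\rangle+\langle\mathbf A,\boldsymbol\Delta'_t\rangle+\langle\boldsymbol\Delta_t,\boldsymbol\Delta'_t\rangle .$$
For each term, we bound the sum of its squares over $t$ by its maximum times its sum.

The first term is at most $2n$ and sums to $2T_s$, which gives $4nT_s$. The last is at most $k^{-1}\sum_{i\ne t}\phi\{R_i(t)\}$. This is at most $n/k$ and sums to at most $n$, which gives $n^2/k$.

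For the second term, let $B_{i(r)}$ be the entry $B_{ij}$ with $R_i(j)=r$. Put $M_i=\sum_{r\le k+1}B_{i(r)}$ and $M=\sum_iM_i$. The term is at most $M/k$ and sums to at most $M$, which gives $M^2/k$. Since the entries lie in $[0,1]$,
$$M_i^2\le M_i+2\sum_{r\le k+1}(k+1-r)B_{i(r)},\qquad\text{so}\qquad M_i^2\le1+4k\sum_r\phi(r)B_{i(r)} .$$
The symmetry of $\mathbf B$ gives $T_s=\sum_{i,r}\phi(r)B_{i(r)}$. By the Cauchy–Schwarz inequality, $M^2/k\le n^2/k+4nT_s$. The third term obeys the same bound.

Combining these bounds with $\mathbb E(T_s)=O(k^2+nk|\tau_s|)$ gives
$$\operatorname{Var}(T_s)=O\{n\,\mathbb E(T_s)+n^2/k\}=O(nk^2+n^2k|\tau_s|+n^2/k).$$
This is $o(n^2k^2\tau_s^2)$ under the hypothesis, which proves (S15). ∎

**Proof of part (b).** Use the construction of Supplement S1 with all centers zero and no appended coordinate. Every node then orders the others by $U^X$ in the $X$ sample and by $U^Y$ in the $Y$ sample. It remains to specify the law of $(U^X,U^Y)$.

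*Example A.* Let $U^X$ and $U'$ be independent and uniform on $(0,1)$. For a constant $b>0$, put $q=(k+bk^{1/2})/n$. Set $U^Y=U^X$ if both $U^X$ and $U'$ lie in $(q,1/2]$, and $U^Y=U'$ otherwise. Then $U^Y$ is uniform.

If at least $k+1$ of the $U_i'$ are below $q$ and at least $k+1$ are above $1/2$, both $Y$ graphs agree with those built from $U'$. This event has probability tending to $\Phi(b)$, where $\Phi$ is the standard normal distribution function. A large $b$ therefore gives the total variation bound.

Let $H_Z$ index the $k$ smallest values of $U^Z$, and put $\Lambda=|H_X\cap H_Y|$. Let $N_Z$ count the values of $U^Z$ that are at most $q$. The sets $\{i\in H_Z:U_i^Z\le q\}$, for $Z=X,Y$, are independent and exchangeable, with expected sizes $k-O(k^{1/2})$. Their expected intersection is $k^2/n-o(k^{1/2})$.

Now consider the interval $(q,q+k^{1/2}/n]$. It contains $\{1+o_P(1)\}k^{1/2}$ values from each sample, and $\{1/2+o_P(1)\}k^{1/2}$ indices have $U_i^X=U_i^Y$ in it. With probability tending to $\Phi(-b-2)^2$, both $N_X$ and $N_Y$ are at most $k-2k^{1/2}$. In that case, outside an event of probability $o(1)$, all these indices belong to $H_X\cap H_Y$. Hence $\mathbb E(\Lambda)\ge k^2/n+ck^{1/2}$.

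A pair is adjacent in the similarity graph of $Z$ exactly when it meets $H_Z$. By inclusion–exclusion,
$$T_4=C_{n,k}+(2n-4k-1)\Lambda+\Lambda^2$$
for a constant $C_{n,k}$. The permutation mean $\mu_4$ is nonrandom. It is the mean of this expression for a hypergeometric $\Lambda$, which has mean $k^2/n$ and variance at most $k^2/n$. Therefore
$$n(n-1)\theta_4=\mathbb E(T_4)-\mu_4\ge(2n-4k-1)ck^{1/2}-k^2/n .$$
By (S14), $\tau_4\ge c'k^{-1/2}$.

*Example B.* Assume $\varepsilon<1$. Put $q=2k/n$ and $\kappa=(\varepsilon/2)\max(1,kn^{-1/2})$. Let $I^X$ and $I^Y$ be Bernoulli variables with mean $q$ and covariance $\kappa/n$. Given these, let $U^X$ and $U^Y$ be independent, with $U^Z$ uniform on $(1-I^Z,2-I^Z)$.

For one pair, the total variation distance from the product law is $2\kappa/n$. The chi-squared divergence is $\kappa^2/\{nq(1-q)\}^2\le\kappa^2/k^2$. For the whole sample, the total variation distance is thus at most $2\kappa=\varepsilon$ when $k\le n^{1/2}$. Otherwise it is at most $\{\exp(\varepsilon^2/4)-1\}^{1/2}\le\varepsilon$.

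Let $r_j^Z$ be the rank of $U_j^Z$ among all $n$ values. Put $\bar w=(k+1)/2$ and $\Lambda=\sum_j\phi(r_j^X)\phi(r_j^Y)$. Before symmetrization, the similarity matrix differs by $O(k)$ in $\|\cdot\|_1$ from the matrix with entries $\phi(r_j^Z)$. Indeed, $k$ diagonal entries differ by at most one, and $O(k^2)$ other entries differ by $1/k$. Thus $T_4=(n\Lambda+\bar w^2)/2+O(k)$, and
$$T_4-\mu_4=\frac n2\Big(\Lambda-\frac{\bar w^2}n\Big)+O(k). \tag{S16}$$

Let $N_Z=\sum_jI_j^Z$. Let $\Gamma_Z\in[0,1]$ be the average of $\phi$ over the first $N_Z$ ranks minus its average over the other ranks, with $\Gamma_Z=0$ if $N_Z\in\{0,n\}$. Given the indicators, the two rankings are independent, and $\phi(r_j^Z)$ has mean $\bar w/n+\Gamma_Z(I_j^Z-N_Z/n)$. Therefore
$$\mathbb E(\Lambda)-\frac{\bar w^2}n=\mathbb E(\Gamma_X\Gamma_YH),\qquad H=\sum_j\Big(I_j^X-\frac{N_X}n\Big)\Big(I_j^Y-\frac{N_Y}n\Big).$$

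The ratio $H/(n-1)$ is the U-statistic with kernel $(I_1^X-I_2^X)(I_1^Y-I_2^Y)/2$. Its variance is at most $2/n$ times the second moment of the kernel. Hence $\mathbb E(H)=(1-1/n)\kappa$ and $\operatorname{Var}(H)\le2nq^2+\kappa=O(\kappa^2)$.

Since $N_Z/(2k)\to1$ in probability, $\Gamma_X\Gamma_Y\to1/16$ in $L^2$. The Cauchy–Schwarz inequality gives $\mathbb E(\Gamma_X\Gamma_YH)=\{1/16+o(1)\}\kappa$. By (S14) and (S16),
$$\tau_4\asymp\kappa/k\asymp k^{-1}+n^{-1/2}. \qquad ∎$$
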